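# Context-Aware Exceptions for Rule Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

An exception-based operator updates a logic program by adding interpretations to the sets of RE-models of its rules. Slota and Leite proved that such operators capture two causal rejection semantics, JU and UA, on update sequences without local cycles. They left open the semantics that detect cyclic justifications for rejecting rules, and the expressivity of exception functions in general.

This paper extends their theorem to the *dynamic stable* (DS) and *refined dynamic stable* (RD) semantics. It defines two exception functions that are sound for every dynamic logic program, and exact whenever no rule is a local cycle or mentions every atom. For RD, tautological local cycles are allowed as well. One unused atom guarantees the second condition, which cannot be dropped: over an alphabet of at least eight atoms, no exception function captures either semantics on all sequences without local cycles.

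Finally, a representation theorem is proved for sequences of non-empty programs of non-tautological, possibly disjunctive rules over a finite alphabet. Three conditions are necessary and sufficient for a semantics of such sequences to be exception-based when finitely many auxiliary atoms are allowed.

## 1. Introduction

Knowledge expressed by rules has to be kept up to date as the world changes. In classical logic, updates can be specified by operations on models [5]. For answer-set programs, the established semantics inspect the heads and bodies of individual rules instead. A common account of both kinds of update therefore needs a model-theoretic description of rule updates.

### Rule Updates

Under the *causal rejection principle*, a rule remains in force until a newer rule with a true body contradicts it. Four principal semantics follow it: JU [6], UA [4], DS [2] and RD [1]. The last two require the falsity of an atom to be derived, rather than assumed, whenever some rule for that atom has a true body. Of the four, only RD is immune to tautological updates, and it has an equivalent definition by level mappings [3]. The area is surveyed in [7].

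### Exception-Based Updates

Syntax-independent operators based on SE-models cannot respect both support and fact update [11]. Slota and Leite [10, 12] therefore introduced RE-models, represented each rule by its own set of RE-models, and let an *exception function* enlarge these sets. Their central theorem says that JU and UA can be obtained in this way, apart from local cycles.

The functions they use compare one old rule with one new rule. They observe that cyclic justifications call for functions that also see the surrounding rules, and leave their study, along with the characterisation of further semantics, as open problems [12, Sections 4.1 and 8]. We know of no exception-based characterisation of DS or RD.

### Towards Context-Aware Exceptions

Access to the other rules does not by itself solve the problem. Under DS and RD, the effect of an update depends on the original bodies of old rules and on where those rules have been rejected. An exception function sees only their weakened sets of models, and can only enlarge these further. As with a write-once memory [9], the history must be recorded by irreversible changes. These changes must also leave the right stable models at every step.

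Our contributions are the following:

- We define exception functions for DS and RD. They are always sound, and they are exact if no rule is a local cycle or mentions every atom. For RD, tautologies are allowed too (Theorem 9).
- We show that the condition on atoms cannot be dropped over alphabets of at least eight atoms. There, DS and RD need exactly one auxiliary atom, whereas JU and UA need none (Theorem 11).
- For sequences of non-empty programs of non-tautological rules, we characterise all semantics that are exception-based over some finite extension of the alphabet (Theorem 14).

Section 2 fixes the background. Section 3 presents the new functions, Section 4 shows that their restrictions are needed, and Section 5 gives the representation theorem. Section 6 concludes. The proofs are in the appendices.

## 2. Background

### 2.1 Logic Programs

Let $\mathcal A$ be a finite set of atoms. A *literal* is an atom $p$ or its default negation ${\sim}p$, and $\overline L$ is the complement of $L$. A *rule* $\pi$ consists of two sets of literals, its head $H_\pi$ and its body $B_\pi$. It is *non-disjunctive* if $|H_\pi|\le1$ and a *constraint* if $H_\pi=\emptyset$. We identify a singleton head with its literal, and a rule *on* $p$ has head $p$ or ${\sim}p$. A *program* is a set of rules.

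A *three-valued interpretation* is a pair $(I,J)$ with $I\subseteq J\subseteq\mathcal A$. We identify it with the consistent set of literals $I\cup\{{\sim}p\mid p\notin J\}$, and call the atoms of $J\setminus I$ *undefined*. The set of all three-valued interpretations is $\mathcal X$. The *two-valued* ones are those of the form $J^*=(J,J)$. Note that $(I,J)\subseteq J^*$.

In this notation, the set $[\![\pi]\!]\subseteq\mathcal X$ of *RE-models* of $\pi$ is given by [12, Appendix A]

$$X\notin[\![\pi]\!]\quad\text{if and only if}\quad B_\pi\subseteq X\ \text{ and }\ H_\pi\cap X=\emptyset.\tag{1}$$

The RE-models of a program $P$ are those common to its rules, and $\langle\!\langle P\rangle\!\rangle=\{[\![\pi]\!]\mid\pi\in P\}$. An interpretation $J\subseteq\mathcal A$ *satisfies* $\pi$ if $J^*\in[\![\pi]\!]$ and *violates* it otherwise. The rule is *applicable in* $J$ if $B_\pi\subseteq J^*$. We call $J$ a *stable model* of $P$ if $J^*$ is an RE-model of $P$ and no $(I,J)$ with $I\subsetneq J$ is.

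A rule is *tautological* if $[\![\pi]\!]=\mathcal X$, that is, if its body is inconsistent or meets its head. A rule with head $L$ is

- a *local cycle* if its body contains $L$ or $\overline L$;
- *self-defeating* if its body contains $\overline L$;
- *full* if every atom of $\mathcal A$ occurs in it.

Every local cycle is thus tautological or self-defeating.

### 2.2 Rule Updates

For a sequence of programs $\mathbf P=\langle P_i\rangle_{i<n}$, we write $\mathbf P|k$ for $\langle P_0,\dots,P_k\rangle$, where $k<n$, and $\mathsf{all}(\mathbf P)$ for the collection of its rules. Occurrences of a rule in different programs are kept distinct. Concatenation is written $\mathbf P\cdot\mathbf Q$. A *dynamic logic program* (DLP) is a finite sequence of non-disjunctive programs.

A set of literals is *closed* under a rule with head $L$ if it contains $L$ whenever it includes the body.

**Definition 1** (DS-Semantics [2] and RD-Semantics [1]). Let $\mathbf P$ be a DLP and $J\subseteq\mathcal A$. A rule in $P_i$ with head $L$ is *DS-rejected* if some $P_j$ with $j>i$ has a rule with head $\overline L$ that is applicable in $J$. It is *RD-rejected* if this holds for some $j\ge i$. Put

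$$\mathsf{def}(\mathbf P,J)=\{{\sim}p\mid\text{no rule of }\mathbf P\text{ with head }p\text{ is applicable in }J\}.$$

For $S\in\{\mathrm{DS},\mathrm{RD}\}$, we write $J\in[\![\mathbf P]\!]_S$ if no constraint is applicable in $J$, and $J^*$ is the least set of literals that includes $\mathsf{def}(\mathbf P,J)$ and is closed under the rules with non-empty heads that are not $S$-rejected.

The clause on constraints is included because the DLPs of [12] may contain them.

### 2.3 Exception-Based Operators

An *exception function* $\varepsilon$ maps a set $M\subseteq\mathcal X$ and two families $\mathcal S,\mathcal T\subseteq2^{\mathcal X}$ to a subset of $\mathcal X$. It assigns a *state* to each sequence of programs: $\Sigma_\varepsilon(\langle\rangle)=\emptyset$ and

$$\Sigma_\varepsilon(\mathbf P\cdot\langle U\rangle)=\{M\cup\varepsilon(M,\Sigma_\varepsilon(\mathbf P),\langle\!\langle U\rangle\!\rangle)\mid M\in\Sigma_\varepsilon(\mathbf P)\}\cup\langle\!\langle U\rangle\!\rangle.$$

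So a rule $\pi\in P_i$ enters the state as $[\![\pi]\!]$ at step $i$, and this set may grow at each later step. We call its current value the *image* of $\pi$. The state is the set of all images.

We write $J\in[\![\mathbf P]\!]_\varepsilon$ if $J^*$ lies in every image and each $(I,J)$ with $I\subsetneq J$ is missing from some image.

An *$\varepsilon$-based operator* represents the state by a *rule base*, a set of rules and programs whose sets of RE-models are the images. Such operators exist for every $\varepsilon$, and the rule base they produce for $\mathbf P$ has exactly the stable models $[\![\mathbf P]\!]_\varepsilon$ [12, Sections 3 and 4]. We can therefore work with states throughout.

A function is *simple* if it has the form $\varepsilon(M,\mathcal S,\mathcal T)=\bigcup_{N\in\mathcal T}\delta(M,N)$. The result we extend is the following. Our proofs do not depend on it.

**Theorem 2** (Slota and Leite [12, Section 4.1]). *For $S\in\{\mathrm{JU},\mathrm{UA}\}$ there is a simple exception function $\varepsilon$ such that $[\![\mathbf P]\!]_\varepsilon\subseteq[\![\mathbf P]\!]_S$ for every DLP $\mathbf P$, with equality if $\mathbf P$ has no local cycles.*

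## 3. Context-Aware Exception Functions

An example from [12, Section 8] shows why simple functions do not suffice.

**Example 3.** Let $\mathcal A=\{p,q,r\}$ and $U=\{{\sim}p\leftarrow{\sim}q.,\ {\sim}q\leftarrow{\sim}p.\}$. Under DS and RD, $\emptyset$ is a model of $\langle\{p.\},U\rangle$ and of $\langle\{q.\},U\rangle$, but not of $\langle\{p.,q.\},U\rangle$. A function that ignores $\mathcal S$ and is correct on the first two DLPs adds $\emptyset^*$ to the images of both facts. It is then wrong on the third.

Our functions separate two tasks. First, a rejection is *recorded* by adding a marker, which contains no two-valued interpretation. Second, $J^*$ is *released* as an exception only when the records show that $J$ is a model. This may happen many updates after the rejection.

### 3.1 Reading and Marking Sets of RE-Models

We first recover a rule from its image by inspecting the interpretations that the image still excludes.

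**Definition 4** (Readable Set). For $M\subsetneq\mathcal X$, let $C=\mathcal X\setminus M$ and

$$B_M=\textstyle\bigcap C,\qquad O_M=\{r\in\mathcal A\mid r,{\sim}r\in\bigcup C\}.$$

The set $M$ is *readable* if $O_M\ne\emptyset$ and exactly one atom, denoted by $p_M$, neither belongs to $O_M$ nor occurs in $B_M$. The set $\mathcal X$ is not readable.

If $M$ is readable, then $L\in\{p_M,{\sim}p_M\}$ is its *head* if $\overline L\in\bigcup C$. A *context* of $M$ is any $K\in\mathcal X$ that includes $B_M$ and whose only undefined atom is $p_M$.

Intuitively, $B_M$ is the body and $O_M$ holds the atoms that the rule omits. There is at most one head because $p_M\notin O_M$.

**Definition 5** (Marker). The *marker* of a context $K$ of a readable set $M$ is

$$\mu_M(K)=\begin{cases}\{K\}&\text{if }|O_M|\ge2,\\ \{B_M\}&\text{if }O_M=\{r\}\text{ and }r\in K,\\ \{B_M\cup\{p_M\},\ B_M\cup\{{\sim}p_M\}\}&\text{if }O_M=\{r\}\text{ and }{\sim}r\in K.\end{cases}$$

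The set $M$ is *marked at* its context $K$ if $\mu_M(K)\subseteq M$. It is *active at* its context $K$ if it has a head and is not marked at $K$. It is marked, or active, *in* $J$ if it is so at a context $K\subseteq J^*$. We write $M\bowtie_KN$ if $M$ and $N$ are both active at $K$ and have complementary heads.

The last two cases keep an image readable when its rule omits only one atom.

### 3.2 The Functions and Their Properties

**Definition 6** (Acceptance). A family $\mathcal R\subseteq2^{\mathcal X}$ *accepts* $J$ if $J^*$ is the least set of literals that

- contains ${\sim}p$ for every $p\notin J$ such that no $M\in\mathcal R$ with $p_M=p$ is marked in $J$, and
- is closed under $(L\leftarrow B_M.)$ for every $M\in\mathcal R$ that is active in $J$ and has head $L$.

**Definition 7** (Exception Functions $\varepsilon_{\mathrm{DS}}$ and $\varepsilon_{\mathrm{RD}}$). For readable $M$, with $K$ ranging over its contexts, put

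$$\begin{aligned}\kappa_{\mathrm{DS}}(M,\mathcal S,\mathcal T)&=\textstyle\bigcup\{\mu_M(K)\mid\exists N\in\mathcal T:M\bowtie_KN\},\\ \kappa_{\mathrm{RD}}(M,\mathcal S,\mathcal T)&=\textstyle\bigcup\{\mu_M(K)\mid\exists M'\in\mathcal S\ \exists N\in\mathcal T:M'\bowtie_KN\},\\ \varepsilon_S(M,\mathcal S,\mathcal T)&=\kappa_S(M,\mathcal S,\mathcal T)\cup\{J^*\mid\mathcal R\text{ accepts }J\},\end{aligned}$$

where $\mathcal R=\{M'\cup\kappa_S(M',\mathcal S,\mathcal T)\mid M'\in\mathcal S\}\cup\mathcal T$. On unreadable sets, $\kappa_S$ and $\varepsilon_S$ return $\emptyset$.

Thus, under DS a conflict marks the old rule involved in it. Under RD it marks every old rule that has the same context.

**Example 8.** In the DLP $\langle\{p.,q.\},U\rangle$ of Example 3, the image of $(p.)$ is marked at $\{{\sim}q,r\}$ and $\{{\sim}q,{\sim}r\}$, and symmetrically for $(q.)$. Both are marked in $\emptyset$, so only ${\sim}r$ can be assumed and $\emptyset$ is not accepted. After a further update by $\{{\sim}p.\}$, it is accepted. Then $\emptyset^*$ is added to the images of both facts, although this update does not mention $q$.

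**Theorem 9** (Characterisation of DS- and RD-Semantics). *Let $S\in\{\mathrm{DS},\mathrm{RD}\}$ and let $\mathbf P$ be a DLP.*

1. *$[\![\mathbf P]\!]_{\varepsilon_S}\subseteq[\![\mathbf P]\!]_S$.*
2. *Let $J\in[\![\mathbf P]\!]_S$. Suppose that no rule of $\mathbf P$ applicable in $J$ is full or self-defeating and, if $S=\mathrm{DS}$, that none is tautological. Then $J\in[\![\mathbf P]\!]_{\varepsilon_S}$.*

*Proof.* See Appendix A. ∎

Adding an unused atom to the alphabet changes neither semantics, since that atom is false by default, and it leaves no rule full. Hence:

**Corollary 10** (One Auxiliary Atom). *Let $\mathcal A=\mathcal A_0\cup\{z\}$ with $z\notin\mathcal A_0$. Over $\mathcal A$, the function $\varepsilon_{\mathrm{DS}}$ yields exactly the DS-models of every DLP over $\mathcal A_0$ without local cycles. The function $\varepsilon_{\mathrm{RD}}$ yields exactly the RD-models of every DLP over $\mathcal A_0$ without self-defeating rules.*

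As in [12, Section 5], any initial segment of such a DLP can therefore be replaced by one rule base, which can then be updated further.

## 4. Limits of Exception-Based Operators

Theorem 2 allows full rules, while Theorem 9 restricts them. No choice of function removes this difference. A full rule that is not a local cycle excludes at most two interpretations, which leaves too little room to record its history.

**Theorem 11** (Necessity of an Auxiliary Atom). *Let $|\mathcal A|\ge8$ and $S\in\{\mathrm{DS},\mathrm{RD}\}$. For every exception function $\varepsilon$ over $\mathcal A$ there is a DLP $\mathbf P$ over $\mathcal A$ with $[\![\mathbf P]\!]_\varepsilon\ne[\![\mathbf P]\!]_S$. It has length at most four and contains no local cycles, constraints or tautologies.*

*Proof.* See Appendix B. ∎

The other hypotheses are needed however many atoms are added. The reason, noted for JU and UA in [12], is that RE-models do not determine the head of a local cycle.

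**Proposition 12** (Local Cycles). *Let $\mathcal A$ contain distinct atoms $p$ and $q$. No exception function over $\mathcal A$ captures DS, or RD, on all DLPs over $\{p,q\}$ without tautologies. None captures DS on all DLPs over $\{p,q\}$ without self-defeating rules.*

*Proof.* See Appendix B. ∎

## 5. Expressivity of General Exception Functions

We now turn from particular semantics to arbitrary ones. Fix a finite alphabet $\mathcal A_0$ and a set $\Gamma$ of non-tautological rules over it, which may be disjunctive. A *$\Gamma$-sequence* is a finite sequence of non-empty subsets of $\Gamma$. A *$\Gamma$-semantics* $S$ assigns a set $[\![\mathbf P]\!]_S$ of subsets of $\mathcal A_0$ to each non-empty $\Gamma$-sequence $\mathbf P$.

We call $S$ *exception-based* if, for some finite $\mathcal A\supseteq\mathcal A_0$ and some exception function $\varepsilon$ over $\mathcal A$, we have $[\![\mathbf P]\!]_\varepsilon=[\![\mathbf P]\!]_S$ for all these sequences.

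The first notion below is borrowed from automata theory [8]. The second identifies the interpretations that can be added to all old images without losing any present or future model.

**Definition 13** (Residual and Obstacle). The *residual* of a non-empty $\Gamma$-sequence $\mathbf P$ is the function $\rho_{\mathbf P}:\mathbf Q\mapsto[\![\mathbf P\cdot\mathbf Q]\!]_S$ on all $\Gamma$-sequences, including the empty one. A pair $(I,J)$ with $I\subsetneq J\subseteq\mathcal A_0$ is an *obstacle* of a residual $\rho$ if $J\notin\rho(\mathbf Q)$ whenever $(I,J)$ is an RE-model of $\mathsf{all}(\mathbf Q)$.

Consider the following conditions, in which $\mathbf P=\langle P_i\rangle_{i<n}$ ranges over non-empty $\Gamma$-sequences and $J$ over subsets of $\mathcal A_0$.

- **(E1)** $[\![\mathbf P]\!]_S$ depends only on the sequence of families $\langle\!\langle P_i\rangle\!\rangle$, and there are finitely many residuals.
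- **(E2)** If $J\in[\![\mathbf P]\!]_S$, then $J$ satisfies $P_{n-1}$ and no $(I,J)$ with $I\subsetneq J$ is an RE-model of $\mathsf{all}(\mathbf P)$.
- **(E3)** If $J\notin[\![\mathbf P]\!]_S$, then at least one of the following holds:
  - (a) for some $i$, $J$ violates a rule of $P_i$ and $J\notin[\![\mathbf P|k]\!]_S$ for all $k$ with $i\le k<n$;
  - (b) some obstacle $(I,J)$ of $\rho_{\mathbf P}$ is an RE-model of $P_{n-1}$.

**Theorem 14** (Representation Theorem). *A $\Gamma$-semantics is exception-based if and only if it satisfies (E1)–(E3). In that case, if it has $N$ residuals, then $s$ auxiliary atoms suffice whenever $3^s-2^s\ge\log_2(N+2)$.*

*Proof.* See Appendix C. ∎

Condition (E3) follows from (E2) when the semantics has two further properties that are easier to check.

**Corollary 15** (Persistent Semantics). *Let $S$ be a $\Gamma$-semantics such that, for all non-empty $\Gamma$-sequences $\mathbf P$ and all non-empty $U\subseteq\Gamma$,*

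- *every stable model of $\mathsf{all}(\mathbf P)$ belongs to $[\![\mathbf P]\!]_S$, and*
- *every $J\in[\![\mathbf P]\!]_S$ that satisfies $U$ belongs to $[\![\mathbf P\cdot\langle U\rangle]\!]_S$.*

*Then $S$ is exception-based if and only if it satisfies (E1) and (E2).*

*Proof.* See Appendix C. ∎

## 6. Conclusion

Together with Theorem 2, our results place all four causal rejection semantics within the exception-based framework, for DLPs without local cycles. They also divide the four into two groups. JU and UA are captured by simple functions over the original alphabet. DS and RD require functions that consult the other rules and, from eight atoms on, one auxiliary atom. Theorem 14 describes which other semantics can be reached for sequences of non-empty programs of non-tautological rules.

We have not determined the least alphabet size for which Theorem 11 holds, and we make no claim that the resulting rule bases are small. The function behind Theorem 14 encodes an automaton, so for a given semantics it remains worthwhile to look for a direct definition like that of Section 3.

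## Appendix A. Proofs: Context-Aware Exception Functions

Throughout this appendix, $S\in\{\mathrm{DS},\mathrm{RD}\}$.

### A.1 DS- and RD-Models

We begin by unfolding Definition 1. Fix a DLP $\mathbf P$ and an interpretation $J$. An applicable rule is *confirmed* if its head is a literal of $J^*$. Every other applicable rule is violated.

Let $t_p$ be the largest $i$ such that $P_i$ has a violated rule on $p$, and let $t_p=-1$ if there is none. A confirmed rule on $p$ in $P_i$ is *usable* if $i\ge t_p$ in the case of DS, and if $i>t_p$ in the case of RD.

**Lemma 16.** *$J\in[\![\mathbf P]\!]_S$ if and only if the following hold:*

- **(M1)** *no constraint is applicable;*
- **(M2)** *for each $p$ with $t_p\ge0$, some $P_i$ with $i>t_p$ has a confirmed rule on $p$;*
- **(M3)** *$J^*$ is the least set that includes $\Delta=\{{\sim}p\mid p\notin J,\ t_p=-1\}$ and is closed under the usable rules.*

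*For RD, (M3) implies (M2).*

*Proof.* The usable rules are exactly the unrejected confirmed rules, and $\Delta=\mathsf{def}(\mathbf P,J)\cap J^*$. Let $Y\subseteq J^*$ be the least set described in (M3).

If $Y=J^*$ and $t_p\ge0$, then the literal of $J^*$ on $p$ is not in $\Delta$, so it is the head of a usable rule. For RD this gives (M2).

Let $J\in[\![\mathbf P]\!]_S$. Then (M1) holds, $\mathsf{def}(\mathbf P,J)=\Delta$, and every violated rule is rejected. The bottom-up computation of $J^*$ uses only applicable unrejected rules, and these are usable. Hence $Y=J^*$. For DS, (M2) holds because the violated rules on $p$ in $P_{t_p}$ are rejected.

Conversely, assume (M1)–(M3). By (M1) and (M2), every violated rule is rejected, so $J^*$ is closed under the unrejected rules. By (M3), every $p\in J$ is the head of an applicable rule, so $\mathsf{def}(\mathbf P,J)\subseteq J^*$. The least set of Definition 1 therefore lies between $Y$ and $J^*$, and equals $J^*$. ∎

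**Corollary 17.**

1. *If $J\in[\![\mathbf P]\!]_S$, then $J$ remains an $S$-model when rules that it satisfies are added, either to existing programs or in new programs at the end.*
2. *It also remains an $S$-model when rules that are not applicable in $J$ are deleted and, for RD, when tautological rules are deleted.*
3. *Every stable model of $\mathsf{all}(\mathbf P)$ belongs to $[\![\mathbf P]\!]_S$.*

*Proof.* (1) No $t_p$ changes, no constraint becomes applicable, and confirmed and usable rules remain so.

(2) Conditions (M1)–(M3) refer only to applicable rules. An applicable tautology has its head in its body, so it is confirmed and every set is closed under it. Deleting it affects neither (M1) nor (M3), which suffice for RD.

(3) No rule is violated, so (M1) and (M2) hold and all applicable rules are usable. The least set in (M3) has the form $(I,J)$. Any rule whose body it includes is applicable, so it is an RE-model of $\mathsf{all}(\mathbf P)$. Stability gives $I=J$. ∎

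### A.2 Reading the Images

Call a rule *plain* if it has exactly one head literal and a consistent body, and is neither a local cycle nor full.

**Lemma 18.** *Let $\pi$ be a non-disjunctive rule.*

1. *If $\pi$ is not plain, then $[\![\pi]\!]$ is not readable.*
2. *Let $\pi$ be a plain rule on $p$, with head $L$, body $B$ and set of omitted atoms $O$. Then $[\![\pi]\!]$ is readable; write $\mu$ for its marker function. Let $D$ be a set of its contexts, let $E\subseteq\{K\cup\{\overline L\}\mid K\in D\}$, and put*
$$M=[\![\pi]\!]\cup\textstyle\bigcup_{K\in D}\mu(K)\cup E.$$
*Then $M$ is readable, with $p_M=p$, $B_M=B$ and $O_M=O$. It is marked at the contexts in $D$, and active with head $L$ at all its other contexts.*

*Proof.* (1) If $\pi$ is tautological, then $[\![\pi]\!]=\mathcal X$. Assume that it is not. If $\pi$ is a constraint or is self-defeating, then it excludes precisely the $X\supseteq B_\pi$. In that case every atom occurs in $B_{[\![\pi]\!]}$ or belongs to $O_{[\![\pi]\!]}$. Otherwise $\pi$ is full and not a local cycle. If its head is $L$, it excludes only $B_\pi$ and $B_\pi\cup\{\overline L\}$, so $O_{[\![\pi]\!]}=\emptyset$.

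(2) For each $r\in O$, the rule excludes $B\cup\{r\}$ and $B\cup\{{\sim}r\}$. Let $M'\supseteq[\![\pi]\!]$ be any set that contains none of these interpretations. Every interpretation outside $M'$ includes $B$ and lacks $L$. Hence $B_{M'}=B$ and $O_{M'}=O$, and $M'$ is readable with $p_{M'}=p$.

This applies to $[\![\pi]\!]$. It also applies to $M$, because $B\cup\{r\}$ and $B\cup\{{\sim}r\}$ are not two-valued and lie in no marker. Indeed, for $|O|\ge2$ they have at least two undefined atoms, and for $O=\{r\}$ every member of a marker leaves $r$ undefined.

Clearly $M$ is marked at each $K\in D$. The markers of distinct contexts are disjoint and contain no two-valued interpretation. Each contains an interpretation outside $[\![\pi]\!]$, namely $K$, $B$ or $B\cup\{\overline L\}$ in the three cases of Definition 5. So $M$ is not marked at any context $K\notin D$. For such $K$ we also have $K\cup\{\overline L\}\notin M$, so $M$ has head $L$. ∎

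By the contexts and markers of a plain rule $\pi$ we mean those of $[\![\pi]\!]$.

Let $\mathbf P^\circ$ be obtained from $\mathbf P$ by deleting the rules that are not plain. We describe the marking process syntactically by attaching a set $D_\pi$ of contexts to each rule $\pi$ of $\mathbf P^\circ$. This set is empty when $\pi$ enters. At a later step $k$, a context $K$ of $\pi$ is put into $D_\pi$ if there are

- a rule $\sigma\in P_k^\circ$ with context $K$, and
- a rule $\pi'$ of an earlier program of $\mathbf P^\circ$, with context $K$ and head complementary to that of $\sigma$, such that $K\notin D_{\pi'}$ before this step.

For DS we additionally require $\pi'=\pi$. We say that $\pi$ is *struck in* $J$ if some $K\in D_\pi$ is included in $J^*$.

**Lemma 19.** *Fix $J$ and an atom $p$, and evaluate the notions of Section A.1 in $\mathbf P^\circ$.*

1. *All violated rules on $p$ are struck in $J$ if and only if (M2) holds for $p$.*
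2. *If (M2) holds for $p$, then the applicable rules on $p$ that are not struck in $J$ are exactly the usable ones, and some rule on $p$ is struck in $J$ if and only if $t_p\ge0$.*

*Proof.* The applicable rules on $p$ are those with context $J^*\setminus\{p,{\sim}p\}$, and we consider only these rules. If $t_p=-1$, then they all have the same head, none is struck and all are usable. So let $t_p\ge0$.

For DS, a rule is struck exactly when a later program has a rule with the complementary head. Hence all violated rules are struck exactly when a confirmed rule occurs after $P_{t_p}$. A confirmed rule is struck exactly when it occurs before $P_{t_p}$. Both claims follow.

For RD, suppose first that no rule occurs after $P_{t_p}$. Then (M2) fails, and the violated rules of $P_{t_p}$ are not struck. Otherwise, let $k>t_p$ be the first index at which a rule occurs. This rule is confirmed, so (M2) holds. It conflicts with a violated rule of $P_{t_p}$ that has not yet been struck. Hence step $k$ strikes all rules of index at most $t_p$. From then on, all unstruck rules and all new rules have the same head, so nothing else is struck. Both claims follow again. ∎

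**Lemma 20.** *Under $\varepsilon_S$, the image of a rule $\pi$ of $\mathbf P$ that is not plain is $[\![\pi]\!]$. The image of a plain rule $\pi\in P_i$ is*

$$[\![\pi]\!]\ \cup\ \textstyle\bigcup_{K\in D_\pi}\mu(K)\ \cup\ \{J^*\mid J\in[\![\mathbf P^\circ|k]\!]_S\text{ for some }k>i\},$$

*and it has the form given in Lemma 18(2), with $D=D_\pi$.*

*Proof.* We use induction on the length of $\mathbf P$. There is nothing to prove for the empty DLP or for the rules of the last program.

Consider the last step. By the inductive hypothesis and Lemma 18, the readable images, old or new, are exactly those of plain rules. Each has the atom, body, contexts and markers of its rule $\pi$. It is marked at the contexts in $D_\pi$, and active with the head of $\pi$ at the others.

Consequently, unreadable images stay unchanged, and $\kappa_S$ enlarges each old readable image by exactly the markers of the contexts newly put into $D_\pi$. By Lemma 18(2), the same description then holds for the family $\mathcal R$ of Definition 7, with the new sets $D_\pi$.

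We claim that $\mathcal R$ accepts $J$ if and only if $J\in[\![\mathbf P^\circ]\!]_S$. If $\mathcal R$ accepts $J$, then $J^*$ is closed under all applicable rules that are not struck in $J$. So every violated rule is struck, and (M2) holds by Lemma 19(1). Thus both sides of the claim imply (M2). Given (M2), Lemma 19(2) shows that Definition 6 and (M3) start from the same literals and use the same rules. Since $\mathbf P^\circ$ has no constraints, Lemma 16 proves the claim.

This establishes the displayed formula. Finally, let $\pi$ be plain with head $L$, and let $J$ be accepted with $J^*\notin[\![\pi]\!]$. Then $J^*=K\cup\{\overline L\}$ for a context $K$ of $\pi$, and $K\in D_\pi$ because violated rules are struck. So the image has the required form. ∎

### A.3 Proof of Theorem 9

(1) Let $J\in[\![\mathbf P]\!]_{\varepsilon_S}$. By Lemma 20, $J$ satisfies every rule that is not plain.

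Suppose that $J$ violates no rule. Each $(I,J)$ with $I\subsetneq J$ is missing from some image, and hence from some $[\![\pi]\!]$. So $J$ is a stable model of $\mathsf{all}(\mathbf P)$, and Corollary 17(3) applies.

Otherwise, let $P_i$ be the last program with a violated rule $\pi$. This rule is plain and its image contains $J^*$. Markers contain no two-valued interpretation, so Lemma 20 gives $J\in[\![\mathbf P^\circ|k]\!]_S$ for some $k>i$. The DLP $\mathbf P$ arises from $\mathbf P^\circ|k$ by adding rules that $J$ satisfies. Corollary 17(1) yields $J\in[\![\mathbf P]\!]_S$.

(2) By (M1) and the hypothesis, every applicable rule is plain or, for RD, possibly tautological. So $J$ satisfies all rules that are not plain, and $J\in[\![\mathbf P^\circ]\!]_S$ by Corollary 17(2). By (M2), $J$ satisfies the plain rules of the last program. By Lemma 20, $J^*$ lies in the images of all earlier plain rules. Thus $J^*$ lies in every image.

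Now let $X=(I,J)$ with $I\subsetneq J$. Then $\Delta\subseteq X\subsetneq J^*$. By (M3) for $\mathbf P^\circ$, some usable rule $\pi$ has its body included in $X$ and its head in $J^*\setminus X$. This head is an atom $p\in J\setminus I$, and $X\notin[\![\pi]\!]$. By Lemma 19(2), $\pi$ is not struck in $J$.

Suppose that $X\in\mu(K)$ for a context $K$ of $\pi$.

- If $\pi$ omits at least two atoms, then $K=X\subseteq J^*$.
- If $\pi$ omits only $r$, then $X=B_\pi$ and $K=B_\pi\cup\{r\}$, because $p$ is undefined in $X$. As $r$ is undefined in $X$ too, we have $r\in J$. Again $K\subseteq J^*$.

In both cases $K\notin D_\pi$, since $\pi$ is not struck in $J$. As $X$ is not two-valued, Lemma 20 shows that it is missing from the image of $\pi$. Hence $J\in[\![\mathbf P]\!]_{\varepsilon_S}$. ∎

## Appendix B. Proofs: Limits of Exception-Based Operators

**Proof of Theorem 11.** Let $m=|\mathcal A|$, and suppose that $\varepsilon$ is correct on all DLPs of the stated kind. For $p\in\mathcal A$, put

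$$K_p=\{{\sim}q\mid q\ne p\},\qquad\pi_p=(p\leftarrow K_p.),$$

and let $U=\{{\sim}p\leftarrow K_p.\mid p\in\mathcal A\}$. For disjoint $C,D\subseteq\mathcal A$ with $|C\cup D|=2$, let

$$\mathbf P_{C,D}=\big\langle\{\pi_p\mid p\in D\},\ \ U\cup\{\pi_p\mid p\in C\}\big\rangle.$$

There are $4\binom m2$ such DLPs. We apply Lemma 16 with $J=\emptyset$. The rules $\pi_p$ are violated and those of $U$ are confirmed.

*The states $\Sigma_\varepsilon(\mathbf P_{C,D})$ are pairwise distinct.* Fix $p$ and consider two continuations.

- Append $\{{\sim}q.\mid q\ne p\}$. If $p\in C$, then (M2) fails for $p$. If $p\notin C$, then (M2) holds, and the new facts and the rule of $U$ on $p$ derive $\emptyset^*$. So $\emptyset$ is a model exactly when $p\notin C$.
- Append $\{q.\mid q\ne p\}$ and then $\{{\sim}q\leftarrow{\sim}p.\mid q\ne p\}$. If $p\notin C\cup D$, then (M2) holds and ${\sim}p\in\Delta$ derives $\emptyset^*$. Otherwise $\Delta$ is empty and all usable rules have non-empty bodies, so (M3) fails. So $\emptyset$ is a model exactly when $p\notin C\cup D$.

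Equal states give equal results under every continuation. Hence the state determines $C$ and $D$.

*There are too few states.* The interpretation $\emptyset$ is not a model of $\mathbf P_{C,D}$. If $C\ne\emptyset$, then (M2) fails. If $D=\{p,q\}$, then neither ${\sim}p$ nor ${\sim}q$ is in $\Delta$, and each can be derived only from the other, so (M3) fails. As $\emptyset$ has no proper subset, some image must exclude $\emptyset^*$.

Let $C\cup D=\{p,q\}$. By (1), the state has the form

$$\langle\!\langle U\rangle\!\rangle\cup\{\mathcal X\setminus N_p,\ \mathcal X\setminus N_q\},\qquad N_p\subseteq\{K_p,\emptyset^*\},\quad N_q\subseteq\{K_q,\emptyset^*\}.$$

Since $\emptyset$ satisfies $U$, we have $\emptyset^*\in N_p\cup N_q$. This leaves three choices for which of the two sets contain $\emptyset^*$. We count the possible sets $\{N_p,N_q\}$ over all pairs of atoms.

- If $K_p\in N_p$ and $K_q\in N_q$, there are three possibilities per pair, so $3\binom m2$ in total.
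- If exactly one of these memberships holds, say $K_p\in N_p$, then the set does not depend on $q$. This gives at most $3m$ possibilities.
- If neither holds, the set is $\{\{\emptyset^*\}\}$ or $\{\{\emptyset^*\},\emptyset\}$.

Therefore $4\binom m2\le3\binom m2+3m+2$, that is, $m^2-7m-4\le0$. This is false for $m\ge8$. ∎

**Proof of Proposition 12.** By (1), the DLPs

$$\langle\{p\leftarrow{\sim}p,{\sim}q.\},\{{\sim}p.\}\rangle\quad\text{and}\quad\langle\{q\leftarrow{\sim}p,{\sim}q.\},\{{\sim}p.\}\rangle$$

have the same state under every exception function. By Lemma 16, $\emptyset$ is a DS- and RD-model of the first, and neither for the second.

Likewise, $\langle\{p.,{\sim}p.\},\{p\leftarrow p.\}\rangle$ and $\langle\{p.,{\sim}p.\},\{q\leftarrow q.\}\rangle$ have the same state, but $\{p\}$ is a DS-model of the first only. ∎

## Appendix C. Proofs: Expressivity of General Exception Functions

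By (1), whether $X$ is an RE-model of a rule in $\Gamma$ depends only on the restriction of $X$ to $\mathcal A_0$. So (E1)–(E3) have the same meaning over every $\mathcal A\supseteq\mathcal A_0$.

**Proof of Theorem 14.** *Necessity.* Let $\varepsilon$ capture $S$. The state of $\mathbf P$ depends only on the families $\langle\!\langle P_i\rangle\!\rangle$, and it determines $\rho_{\mathbf P}$. There are finitely many states, so (E1) holds.

The image of a rule $\pi$ includes $[\![\pi]\!]$, with equality for $\pi\in P_{n-1}$. This gives (E2).

For (E3), let $J\notin[\![\mathbf P]\!]_\varepsilon$. If $J^*$ is missing from the image of a rule of $P_i$, then it has been missing at every step from $i$ on, and (a) holds. Otherwise some $(I,J)$ with $I\subsetneq J$ lies in all images, and in particular is an RE-model of $P_{n-1}$. If it is an RE-model of $\mathsf{all}(\mathbf Q)$, then it lies in all images for $\mathbf P\cdot\mathbf Q$, so $J\notin\rho_{\mathbf P}(\mathbf Q)$. Hence (b) holds.

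*Sufficiency: the construction.* Assume (E1)–(E3). Let $Z$ be a set of $s$ new atoms, with $s$ as in the statement, and let $\mathcal A=\mathcal A_0\cup Z$. Let $\Pi$ be the set of three-valued interpretations over $Z$ that are not two-valued, so that $|\Pi|=3^s-2^s$. For $c\subseteq\Pi$ and $M\subseteq\mathcal X$, put

$$\mathsf{cyl}(c)=\{X\in\mathcal X\mid\text{the restriction of }X\text{ to }Z\text{ is in }c\},\qquad\mathsf{tag}(M)=\{Y\in\Pi\mid\mathsf{cyl}(\{Y\})\subseteq M\}.$$

Since $2^{|\Pi|}-2\ge N$, we can give the residuals $\rho$ distinct *codes* $c(\rho)$ with $\emptyset\ne c(\rho)\subsetneq\Pi$.

Let $W(\rho)$ consist of the obstacles of $\rho$ and the interpretations $J^*$ with $J\in\rho(\langle\rangle)$, all regarded over $\mathcal A$. They make every atom of $Z$ false, so $W(\rho)$ is disjoint from $\mathsf{cyl}(\Pi)$.

To define $\varepsilon(M,\mathcal S,\mathcal T)$, first read a residual $\rho$ from $\mathcal S$:

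- If exactly one code occurs among the tags of members of $\mathcal S$, take the residual with that code.
- Otherwise, if $\mathcal S=\langle\!\langle P\rangle\!\rangle$ for a non-empty $P\subseteq\Gamma$, take $\rho_{\langle P\rangle}$.

Next, if $\mathcal T=\langle\!\langle U\rangle\!\rangle$ for a non-empty $U\subseteq\Gamma$, let $\rho'$ be the residual $\mathbf Q\mapsto\rho(\langle U\rangle\cdot\mathbf Q)$. By (E1), the choices of $P$ and $U$ do not matter. Put

$$\varepsilon(M,\mathcal S,\mathcal T)=\begin{cases}W(\rho')\cup\mathsf{cyl}(c(\rho'))&\text{if }\mathsf{tag}(M)=\emptyset,\\ W(\rho')\cup\mathsf{cyl}(\Pi)&\text{otherwise.}\end{cases}$$

Where $\rho'$ is undefined, let $\varepsilon$ return $\emptyset$.

*Sufficiency: the images.* Fix a non-empty $\Gamma$-sequence $\mathbf P=\langle P_i\rangle_{i<n}$. We claim that each step $k\ge1$ uses $\rho'=\rho_{\mathbf P|k}$, and that afterwards the images of the rules of $P_k$, of $P_{k-1}$ and of the earlier programs have the tags $\emptyset$, $c(\rho_{\mathbf P|k})$ and $\Pi$, respectively.

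A rule $\pi\in\Gamma$ is not tautological, so it excludes some member of $\mathsf{cyl}(\{Y\})$ for each $Y\in\Pi$. Hence $\mathsf{tag}([\![\pi]\!])=\emptyset$ and

$$\mathsf{tag}\big([\![\pi]\!]\cup W(\rho')\cup\mathsf{cyl}(c(\rho'))\big)=c(\rho').$$

At step $1$ all tags are empty, so the residual read is $\rho_{\mathbf P|0}$. At a step $k\ge2$, the inductive hypothesis and $P_{k-2}\ne\emptyset$ show that exactly one code occurs, that of $\rho_{\mathbf P|(k-1)}$. In both cases $\rho'=\rho_{\mathbf P|k}$, and the new tags are as claimed.

It follows that for $X\notin\mathsf{cyl}(\Pi)$ and $\pi\in P_i$,

$$X\text{ is in the image of }\pi\quad\text{if and only if}\quad X\in[\![\pi]\!]\ \text{ or }\ X\in W(\rho_{\mathbf P|k})\text{ for some }k>i.\tag{2}$$

*Sufficiency: the stable models.* There are three cases for $J\subseteq\mathcal A$.

1. Let $J\not\subseteq\mathcal A_0$. By (2), $J^*$ is never added to an image. So if $J$ violates a rule, then $J\notin[\![\mathbf P]\!]_\varepsilon$. Otherwise $(J\cap\mathcal A_0,J)$ is an RE-model of every rule, and again $J\notin[\![\mathbf P]\!]_\varepsilon$.

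2. Let $J\subseteq\mathcal A_0$ and $J\notin[\![\mathbf P]\!]_S$. In case (a) of (E3), equivalence (2) shows that $J^*$ is missing from the image of the violated rule. In case (b), the obstacle is an RE-model of $P_{n-1}$ and belongs to $W(\rho_{\mathbf P})$, so it lies in every image. Either way, $J\notin[\![\mathbf P]\!]_\varepsilon$.

3. Let $J\in[\![\mathbf P]\!]_S$. By (E2) and (2), $J^*$ lies in every image. Take $X=(I,J)$ with $I\subsetneq J$.

   If $X$ belongs to no $W(\rho_{\mathbf P|k})$, then (E2) provides a rule that excludes $X$, and by (2) its image excludes $X$ too.

   Otherwise, take the largest $k$ with $X\in W(\rho_{\mathbf P|k})$, and write $\mathbf P=(\mathbf P|k)\cdot\mathbf Q$. Then $X$ is an obstacle of $\rho_{\mathbf P|k}$, while $J\in\rho_{\mathbf P|k}(\mathbf Q)$. So some rule of $\mathbf Q$ excludes $X$. By (2) and the maximality of $k$, so does its image.

   Hence $J\in[\![\mathbf P]\!]_\varepsilon$. ∎

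**Proof of Corollary 15.** By Theorem 14, it suffices to derive (E3) from (E2). Let $J\subseteq\mathcal A_0$ with $J\notin[\![\mathbf P]\!]_S$.

Suppose that $J$ violates some rule, and let $P_i$ be the last program containing one. If $J\in[\![\mathbf P|k]\!]_S$ for some $k\ge i$, then the second assumption gives $J\in[\![\mathbf P]\!]_S$, a contradiction. So (a) holds.

Otherwise $J$ satisfies $\mathsf{all}(\mathbf P)$ and, by the first assumption, is not a stable model of it. So some $(I,J)$ with $I\subsetneq J$ is an RE-model of $\mathsf{all}(\mathbf P)$. Applying (E2) to the sequences $\mathbf P\cdot\mathbf Q$ shows that it is an obstacle of $\rho_{\mathbf P}$. So (b) holds. ∎
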